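\documentclass[11pt, onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\probP}{{\mathbb P}}
\newcommand{\probE}{{\mathbb E}}
\newcommand{\mphi}{\bm\Phi}
\newcommand{\vect}[1]{{\mathbf{#1}}}
\newcommand{\vv}{\vect v}
\newcommand{\vu}{\vect u}
\newcommand{\vg}{\vect g}
\newcommand{\vh}{\vect h}
\newcommand{\vx}{\vect x}
\newcommand{\vy}{\vect y}
\newcommand{\mP}{\vect P}
\newcommand{\mE}{\vect E}
\newcommand{\mX}{\vect X}
\newcommand{\mZ}{\vect Z}
\newcommand{\T}{{\rm T}}
\newcommand{\oP}{o_{\probP}}
\newcommand{\OP}{O_{\probP}}

\begin{document}

\title{Optimal Witnesses for RIP Constants and the Exact Trade-off between Rounds and Matrix-Vector Products}
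\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lower bound for a restricted isometry (RIP) constant can be proved by exhibiting a witness, that is, a sparse vector whose length the matrix distorts. For an $n\times N$ Gaussian matrix, Li, Xu and Gu built a witness from a single product with the Gram matrix. We ask how good a witness can be if it is computed from $r$ rounds of matrix-vector products, and we find the exact asymptotic answer. Let $1\ll s\ll N$ and let $\tau=2s\log(N/s)/n$ be bounded. With one Gram product per round, the extreme squared lengths that an algorithm can attain on $s$-sparse unit vectors are the two roots of
\[
\lambda+r\lambda^{-1/r}=r+1+\tau .
\]
This is a case of a formula that allows any number of products with the transpose in each round, up to reading the whole matrix. It follows that the witness of Li, Xu and Gu is optimal for one round after a change of weights, and that $r$ rounds reach the fraction $\sqrt{r/(r+1)}$ of a small RIP constant. Accuracy $\varepsilon$ takes $\Theta(1/\varepsilon)$ rounds, even if a fixed fraction of the rows is read. The impossibility result covers all adaptive algorithms. Its proof combines a martingale with a bound for sums of top order statistics of dependent Gaussian variables.
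\end{abstract}

\section{Introduction}
In compressed sensing, a vector $\vx\in\mathbb R^N$ with at most $s$ non-zero entries is to be reconstructed from $n$ measurements $\mphi\vx$. Many guarantees for this task assume the Restricted Isometry Property (RIP) \cite{Candes}, which says that $\mphi$ nearly preserves the length of every sparse vector. An upper bound for the RIP constants must control all sparse vectors at once. A lower bound needs only one badly distorted vector, which we call a \emph{witness}.

Li, Xu and Gu \cite{LXG} gave a very economical witness for Gaussian matrices. It places half of its squared norm on the first column of $\mphi$, and the other half on the $s-1$ columns most correlated with the first. Its distortion is governed by a sum of top order statistics and has the right order of magnitude. To compute it, one needs only the vector $\mphi^\T\mphi\vect e_1$. It is natural to wonder whether one product can be used better, and what is gained by a second or a third.

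In this paper we determine the best witness that can be found in $r$ rounds of products with $\mphi$ and $\mphi^\T$. The queries may be dense and adaptive, and computation between them is unlimited. The optimum is attained by repeating the step of \cite{LXG} with suitable weights. It approaches the true RIP constant at rate $1/r$, and larger batches help surprisingly little. For example, when $n\asymp s\log(N/s)$, a batch of $o(n)$ Gram products per round is worth no more than a single one, although $n$ of them determine the Gram matrix.

The reason is that the two kinds of products behave differently. Consider the conditional exponential moment of $\|\mphi\vv\|^2$ given the answers so far. Products with $\mphi^\T$ can increase it, but their total effect is limited by the number of sparse vectors. Products with $\mphi$ \emph{decrease} it by an explicit amount, for all sparse $\vv$ simultaneously. The least possible total decrease over $r$ rounds is exactly the price of limited adaptivity.

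\subsection{Notations}
Matrices and vectors are written in bold. Throughout, $\mphi\in\mathbb R^{n\times N}$ has i.i.d.\ $\mathcal N(0,1/n)$ entries, and $\mphi_B$ consists of its columns with indices in $B$. The set of $s$-sparse unit vectors in $\mathbb R^N$ is $\Psi_s$. For an orthogonal projection $\mP$ we put $\mP^\perp=\vect I-\mP$. The Euclidean norm of the $s$ entries of $\vg$ of largest magnitude is $\|\vg\|_{(s)}$, so that $\|\vg\|_{(s)}=\sup_{\vv\in\Psi_s}\langle\vg,\vv\rangle$. Logarithms are natural, and
\[
\psi(x)=x-1-\log x,\qquad L=\log\frac Ns,\qquad \tau=\frac{2sL}{n}.
\]
Limits are taken along any sequence of dimensions with
\begin{equation}\label{eq:regime}
s\to\infty,\qquad N/s\to\infty,\qquad \tau\le\tau_0,
\end{equation}
where $\tau_0$ is an arbitrary constant. We allow $\tau\to0$. The number of rounds $r$ is fixed. Constants in $O(\cdot)$ and $\asymp$ may depend on $r$ and $\tau_0$, except in estimates whose stated purpose is the dependence on the number of rounds. The symbols $\oP$ and $\OP$ refer to convergence and boundedness in probability.

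\subsection{Organization}
Section~\ref{sec:main} states the results and Section~\ref{sec:related} compares them with earlier work. Sections~\ref{sec:converse} to~\ref{sec:order} contain the proofs. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:conclusion} concludes. A calculus lemma and the standard tools are placed in the appendices.

\section{Main Results}\label{sec:main}
As in \cite{LXG}, we treat the two RIP constants separately:
\[
\delta_s^+=\sup_{\vv\in\Psi_s}\|\mphi\vv\|^2-1,\qquad
\delta_s^-=1-\inf_{\vv\in\Psi_s}\|\mphi\vv\|^2 .
\]

\begin{defi}
Let $\ell,k_1,\ldots,k_r$ be positive integers, possibly depending on the dimensions, with $k_1+\cdots+k_r\le n$. An algorithm with \emph{schedule} $(k_1,\ldots,k_r)$ and \emph{width} $\ell$ works in $r$ rounds. In round $t$ it first submits at most $\ell$ vectors $\vx\in\mathbb R^N$ and receives the \emph{forward products} $\mphi\vx$. It then submits at most $k_t$ vectors $\vy\in\mathbb R^n$ and receives the \emph{adjoint products} $\mphi^\T\vy$. After round $r$ it outputs $\hat\vv\in\Psi_s$. Each batch, and the output, is a measurable function of the earlier answers and of independent randomness.
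\end{defi}

A batch of products with $\mphi^\T\mphi$ fits into one round. Let
\[
\nu_t=1-\frac{k_1+\cdots+k_t}{n},\qquad \nu_0=1,
\]
be the fraction of the dimensions of $\mathbb R^n$ still unexplored after round $t$. Define
\begin{equation}\label{eq:J}
J(\lambda)=\psi(\lambda)+\min\Big\{\sum_{t=1}^r\nu_t\psi(x_t):\ x_t>0,\ x_1\cdots x_r=\frac1\lambda\Big\}.
\end{equation}
This function is convex in $\log\lambda$, vanishes only at $\lambda=1$, and diverges at $0$ and $\infty$. Hence $J(\lambda)=\tau$ has exactly two roots $\lambda^-<1<\lambda^+$. Their distance from $1$ is of order $\sqrt\tau$ (Lemma~\ref{lem:param}). Our first result says that no algorithm gets past them.

\begin{thm}\label{thm:converse}
Assume \eqref{eq:regime} and $\ell\le s(N/s)^{o(1)}$. Every algorithm with schedule $(k_1,\ldots,k_r)$ and width $\ell$ satisfies
\[
\lambda^--\oP(\sqrt\tau)\ \le\ \|\mphi\hat\vv\|^2\ \le\ \lambda^++\oP(\sqrt\tau).
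\]
\end{thm}

Both bounds are attained with one forward product per round.

\begin{thm}\label{thm:algorithm}
Assume \eqref{eq:regime}. For every schedule and either sign, there is an algorithm of width $1$ with
\[
\|\mphi\hat\vv\|^2=\lambda^\pm+\oP(\sqrt\tau).
\]
Besides the products, it uses only elementary linear algebra and sorting.
\end{thm}

The schedule $r=1$, $k_1=n$ reveals the whole matrix and has $J=\psi$. The two theorems therefore also supply the benchmark against which witnesses are measured:
\begin{equation}\label{eq:benchmark}
1\pm\delta_s^\pm=\lambda_\infty^\pm+\oP(\sqrt\tau),\qquad\text{where }\psi(\lambda_\infty^\pm)=\tau .
\end{equation}
At the other extreme we obtain the equation in the abstract.

\begin{cor}[Small batches]\label{cor:small}
If $k_1+\cdots+k_r=o(n)$, then Theorems~\ref{thm:converse} and~\ref{thm:algorithm} hold with $\lambda^\pm$ replaced by the roots of
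\begin{equation}\label{eq:small}
\lambda+r\lambda^{-1/r}=r+1+\tau .
\end{equation}
\end{cor}
\begin{proof}
Let $J_1$ be \eqref{eq:J} with all $\nu_t=1$. By convexity,
$J_1(\lambda)=\psi(\lambda)+r\psi(\lambda^{-1/r})=\lambda+r\lambda^{-1/r}-r-1$.
We have $\nu_rJ_1\le J\le J_1$. By convexity in $\log\lambda$, the logarithms of corresponding roots have ratio between $\nu_r$ and $1$, and $\nu_r\to1$.
\end{proof}

\begin{rem}
The two witnesses of \cite{LXG} give $\|\mphi\vv\|^2=1+\tau/2\pm\sqrt\tau+\oP(\sqrt\tau)$. For $r=1$, the roots of \eqref{eq:small} are $1+\tau/2\pm\sqrt{\tau+\tau^2/4}$. So those witnesses are optimal to leading order as $\tau\to0$. They become optimal for every $\tau$ when the squared weight $1/2$ on the first column is changed to $1/(1+\lambda^\pm)$.
\end{rem}

\begin{cor}[Small distortion]\label{cor:ratio}
Suppose $\tau\to0$ and $\ell\le s(N/s)^{o(1)}$. The largest fraction of $\delta_s^\pm$ that an algorithm can attain is
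\[
\Big(1+\frac1R\Big)^{-1/2}+\oP(1),\qquad R=\frac1{\nu_1}+\cdots+\frac1{\nu_r}\in[r,\infty].
\]
For small batches this is $\sqrt{r/(r+1)}+\oP(1)$.
\end{cor}
\begin{proof}
The minimizing $x_t$ in \eqref{eq:J} lie between $1$ and $1/\lambda$, by Lemma~\ref{lem:param}. Since $\psi({\rm e}^u)\sim u^2/2$ as $u\to0$, Cauchy--Schwarz and its equality case give $J(\lambda^\pm)\sim\frac12(1+1/R)\log^2\lambda^\pm$. Now compare with \eqref{eq:benchmark}.
\end{proof}

\begin{cor}[Minimal number of rounds]\label{cor:rounds}
Suppose $\tau\to\tau_*>0$, and let $\lambda_*$ be either root of $\psi(\lambda)=\tau_*$. Allow width $s(N/s)^{o(1)}$ and at most $(1-\nu)n$ adjoint products in total, where $\nu\in(0,1)$ is fixed. The least number of rounds needed for $|\|\mphi\hat\vv\|^2-\lambda_*|\le\varepsilon+\oP(1)$ is asymptotic, as $\varepsilon\to0$, to
\[
\frac{\lambda_*\log^2\lambda_*}{2|\lambda_*-1|}\cdot\frac\nu\varepsilon .
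\]
With $o(n)$ adjoint products the same holds with $\nu=1$.
\end{cor}
\begin{proof}
Since $J$ is non-decreasing in each $\nu_t$, it is best to spend all but $r-1$ adjoint products in the first round. Then $J(\lambda)$ tends to
\[
\psi(\lambda)+\nu r\psi(\lambda^{-1/r})=\psi(\lambda)+\frac{\nu\log^2\lambda}{2r}+O(r^{-2}).
\]
Expand at $\lambda_*$, using $\psi'(\lambda_*)=1-1/\lambda_*$.
\end{proof}

The assumption on the width cannot be relaxed to any positive power of $N/s$. With such a width, the rate $1/r$ becomes geometric.

\begin{prop}\label{prop:wide}
Let $\tau\to\tau_*>0$, $\psi(\lambda_*)=\tau_*$, $0<\beta<1$ and $1-\beta<\rho<1$. There is $C=C(\tau_*,\rho)$ such that, for every $r$, some algorithm with schedule $(1,\ldots,1)$ and width $\lceil s(N/s)^\beta\rceil$ achieves
$|\|\mphi\hat\vv\|^2-\lambda_*|\le C\rho^r+\oP(1)$.
\end{prop}

Sums of top order statistics enter both theorems. Part (i) below is used for Theorem~\ref{thm:converse}, where it is essential that the bound involves the total variance and not the dimension. Part (ii), a coarse form of \cite[Proposition~2]{LXG}, is used for the algorithms.

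\begin{prop}\label{prop:order}
{\rm(i)} Let $\vg$ be a centered Gaussian vector with arbitrary correlations. If $\max_i\probE g_i^2\le\sigma^2$ and $\sum_i\probE g_i^2\le\ell\sigma^2$, then
\[
\probE\|\vg\|_{(s)}^2\le6\sigma^2s\log({\rm e}+\ell/s).
\]
{\rm(ii)} Assume \eqref{eq:regime}, and let $\vg$ be standard Gaussian in $\mathbb R^{N'}$ with $N'\asymp N$. Then the $s$-th largest of the $g_i^2$ is at least $(2-\oP(1))L$, and
\[
\max_{1\le s'\le s}\big|\|\vg\|_{(s')}^2-2s'L\big|=\oP(sL).
\]
\end{prop}

\section{Related Works}\label{sec:related}
\subsection{Restricted Isometry Constants}
Upper bounds of the correct order follow from a union bound \cite{BDDW}. Blanchard, Cartis and Tanner \cite{BCT} and Bah and Tanner \cite{BT} worked out explicit constants, and the upper bounds for $\delta_s^\pm$ in \eqref{eq:benchmark} are of this kind. Cai, Jiang and Li \cite{CJL} found the first-order behavior for fixed or slowly growing $s$ and vanishing distortion. Dong, Jiang, Pham and Yao \cite{DJPY} obtained the equation $\psi(\lambda)=\tau$ for fixed $s$ and $n\asymp\log N$, as well as the analogous limit for Gaussian Wigner matrices with $1\ll s\ll N$. These results concern the value of the optimum.

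Witnesses have been sought numerically by greedy and local methods \cite{DPF,BCT}. The closest rigorous construction is that of \cite{LXG}. By Corollary~\ref{cor:ratio}, it reaches $1/\sqrt2$ of a small RIP constant. This leaves two questions.
\begin{itemize}
\item \emph{Is the loss due to the particular vector, or to the information it is computed from?}
\item \emph{How many rounds, and how many products per round, are needed to remove it?}
\end{itemize}
Theorems~\ref{thm:converse} and~\ref{thm:algorithm} answer both.

Building a solution in increments from fresh groups of coordinates is an established idea. It appears in the encoder for sparse regression codes of Venkataramanan, Sarkar and Tatikonda \cite{VST}, and in the algorithm of Gamarnik and Li \cite{GL} for large-average submatrices. It is also related to the orthogonal increments used for spin glasses \cite{Subag,Montanari}. Our construction belongs to this family. What is new is the choice of weights and the proof that nothing does better, for every schedule.

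\subsection{Matrix-Vector Queries and Order Statistics}
Lower bounds in the matrix-vector model are known for principal components \cite{SER}, and for least eigenvalues and regression \cite{BHSW}. Rounds of adaptivity have been studied for matrix sensing \cite{KW} and for finding cliques by probing edges \cite{FGNRT}. The latter work also combines a first-moment count with a round-by-round analysis. Exact limits for a fixed number of iterations are known for estimating a planted signal by general first order methods, whose updates act coordinatewise \cite{CMW}. Here there is no planted signal, the updates are arbitrary, and a batch may have size proportional to $n$. We know of no earlier exact trade-off for sparse eigenvalues.

Two of our ingredients are standard. The Gaussian conditioning lemma is the one used for message passing \cite{Bolthausen,BM} and, in similar forms, in \cite{SER,BHSW}. Proposition~\ref{prop:order}(i) follows from the usual truncation bound for top sums, which needs no independence; see \cite{LS} for more general estimates.

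\section{Proof of Theorem~\ref{thm:converse}}\label{sec:converse}
Let $\lambda$ be either root of $J(\lambda)=\tau$. This section and the next use the following parameters.

\begin{lem}\label{lem:param}
There are $x_0,\ldots,x_r$ between $1$ and $1/\lambda$ such that $(x_1,\ldots,x_r)$ attains the minimum in \eqref{eq:J} and
\begin{equation}\label{eq:lagrange}
1-\nu_t+\nu_tx_t=x_0\qquad(0\le t\le r).
\end{equation}
Define $\theta$ by $1-\theta=x_0x_1\cdots x_r=x_0/\lambda$. Then $\theta$ has the sign of $\lambda-1$. Moreover $|\theta|\asymp|\lambda-1|\asymp\sqrt\tau$, $\ \lambda\asymp1-\theta\asymp1$, and
\begin{equation}\label{eq:dual}
\tau=\theta\lambda+\log(1-\theta)+\sum_{t=0}^r\nu_t\psi(x_t).
\end{equation}
Finally, $(x_0,\ldots,x_r)$ minimizes the last sum among all positive tuples with product $1-\theta$.
\end{lem}
\begin{proof}
See Section~\ref{app:param}.
\end{proof}

It suffices to prove
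\begin{equation}\label{eq:goal}
\theta\|\mphi\hat\vv\|^2\le\theta\lambda+\oP(\tau).
\end{equation}
Division by $\theta$ then gives the upper bound for $\lambda=\lambda^+$ and the lower bound for $\lambda=\lambda^-$.

\subsection{Reductions and the Potential}
For each support of size $s$, take a $(1/L)$-net of the corresponding unit sphere with at most $(3L)^s$ points. The union $\mathcal M\subset\Psi_s$ of these nets satisfies
\[
\log|\mathcal M|\le s\big(L+1+\log(3L)\big)=(1+o(1))sL .
\]
Rounding $\hat\vv$ to $\mathcal M$ within a support of size $s$ changes $\|\mphi\hat\vv\|^2$ by at most $2\max(\delta_s^+,\delta_s^-)/L$. This is $\oP(\sqrt\tau)$ by \eqref{eq:crude}. So we may assume $\hat\vv\in\mathcal M$.

By replacing redundant queries and adding new ones, we may assume that the adjoint queries of the first $t$ rounds span a space of dimension exactly $k_1+\cdots+k_t$. Let $\mE_t$ be the projection onto its orthogonal complement, which has dimension $n\nu_t$. We also append a forward batch, numbered $r+1$, consisting of $\hat\vv$ alone. Let $\mP_t$ be the projection onto the span of the first $t$ forward batches. Thus $\mE_0=\vect I$, $\mP_0=\vect 0$ and $\mP_{r+1}\hat\vv=\hat\vv$.

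Consider a moment between two batches, with current projections $\mE,\mP$ and $\operatorname{rank}\mE=n\nu$. For a fixed $\vv\in\Psi_s$, write
\[
\mphi\vv=\mE^\perp\mphi\vv+\mE\mphi\mP\vv+\mE\mphi\mP^\perp\vv .
\]
By Lemma~\ref{lem:condition}, the first two terms are known. The third is conditionally a centered Gaussian vector with covariance $\|\mP^\perp\vv\|^2\mE/n$. For a standard normal $g$ and $a\sigma^2<1$,
\[
\probE\exp\Big(\frac a2(z+\sigma g)^2\Big)=(1-a\sigma^2)^{-1/2}\exp\Big(\frac{az^2}{2(1-a\sigma^2)}\Big).
\]
Applying this in each coordinate of the range of $\mE$, we get
\begin{equation}\label{eq:potential}
\frac2n\log\probE\Big({\rm e}^{n\theta\|\mphi\vv\|^2/2}\,\Big|\,\text{history}\Big)
=\theta\|\mE^\perp\mphi\vv\|^2+\frac\theta w\|\mE\mphi\mP\vv\|^2-\nu\log w,
\end{equation}
where $w=1-\theta\|\mP^\perp\vv\|^2$. Note that $w$ lies between $1$ and $1-\theta$, so $w\asymp1$.

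Let $G_t(\vv)$ be the right side of \eqref{eq:potential} just after the $t$-th forward batch. Let $F_t(\vv)$ be its value just after the $t$-th adjoint batch, and $F_0(\vv)$ its initial value. These are explicit functions of $\vv$, so they may also be evaluated at $\hat\vv$. We have
\begin{equation}\label{eq:ends}
F_0(\vv)=-\log(1-\theta),\qquad G_{r+1}(\hat\vv)=\theta\|\mphi\hat\vv\|^2 .
\end{equation}

\subsection{The Gain from Adjoint Products}
Fix $\vv$. By \eqref{eq:potential} and the tower property, $\exp(\frac n2(F_t(\vv)-G_t(\vv)))$ has mean one given the history before the $t$-th adjoint batch. The product of these $r$ variables therefore has mean one. By Markov's inequality and a union bound, with probability at least $1-{\rm e}^{-s}$,
\begin{equation}\label{eq:gain}
\max_{\vv\in\mathcal M}\sum_{t=1}^r\big(F_t(\vv)-G_t(\vv)\big)\le\frac2n\big(\log|\mathcal M|+s\big)\le\tau+o(\tau).
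\end{equation}

\subsection{The Loss from Forward Products}
For $1\le t\le r+1$, put $m_t(\vv)=\|(\mP_t-\mP_{t-1})\vv\|^2$ and
\[
\mX_t=\mE_{t-1}\mphi(\mP_t-\mP_{t-1}),\qquad
\mZ_t=\mE_{t-1}\mphi\mP_{t-1}=\mE_{t-1}\sum_{j<t}\mX_j .
\]
The matrix $\mX_t$ is the new information in the $t$-th forward batch. The next lemma says that it acts in a typical way on every sparse vector.

\begin{lem}\label{lem:forward}
Let $\eta=\sqrt{s\log({\rm e}+\ell/s)/n}$, which is $o(\sqrt\tau)$ by the assumption on $\ell$. Then
\[
\sup_{\vv\in\Psi_s}\big|\|\mX_t\vv\|^2-\nu_{t-1}m_t(\vv)\big|=\OP(\eta),\qquad
\sup_{\vv\in\Psi_s}|\langle\mZ_t\vv,\mX_t\vv\rangle|=\OP(\eta).
\]
\end{lem}
\begin{proof}
Condition on the history before the $t$-th forward batch. It determines $\mE_{t-1}$, $\mP_{t-1}$, $\mP_t$ and $\mZ_t$. By Lemma~\ref{lem:condition}, $\mX_t$ is then distributed as $\mE_{t-1}\mphi'(\mP_t-\mP_{t-1})$ for an independent copy $\mphi'$ of $\mphi$.

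The projection $\mP_t-\mP_{t-1}$ has diagonal entries at most $1$ and trace at most $\ell$. By Proposition~\ref{prop:order}(i), the set $\mathcal K=(\mP_t-\mP_{t-1})\Psi_s$ has Gaussian width
\[
\omega(\mathcal K)=\probE_{\vg}\|(\mP_t-\mP_{t-1})\vg\|_{(s)}\le\eta\sqrt{6n}.
\]
Inequality \eqref{eq:deviation} gives $\sup_{\vv}|\|\mX_t\vv\|-\sqrt{\nu_{t-1}m_t(\vv)}|=\OP(\eta)$. This proves the first claim, for every $t$.

In particular $\sup_{\vv}\|\mX_j\vv\|=\OP(1)$ for all $j$. Also $\probE\|\mX_j\|_{\rm F}^2\le\ell$. Hence
\[
\sigma^2=\max\Big(\sup_{\vv\in\Psi_s}\|\mZ_t\vv\|^2,\ \|\mZ_t\|_{\rm F}^2/\ell\Big)=\OP(1),
\]
and $\sigma$ is fixed by our conditioning. For an independent standard Gaussian $\vg$, the coordinates of $\mZ_t^\T\vg$ have variances $\|\mZ_t\vect e_i\|^2\le\sigma^2$, with sum at most $\ell\sigma^2$. By Proposition~\ref{prop:order}(i) again, the set $\mathcal K'=\mZ_t\Psi_s$ has width at most $\sigma\eta\sqrt{6n}$. Its radius is at most $\sigma$, and the radius of $\mathcal K$ is at most $1$. By \eqref{eq:chevet}, the conditional mean of the second supremum is $O(\sigma\eta)$.
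\end{proof}

Let $w_t=1-\theta\|\mP_t^\perp\vv\|^2$, so that $w_t-w_{t-1}=\theta m_t(\vv)$. A forward batch does not change $\mE$. Thus \eqref{eq:potential} gives
\[
G_t-F_{t-1}=\frac\theta{w_t}\|\mZ_t\vv+\mX_t\vv\|^2-\frac\theta{w_{t-1}}\|\mZ_t\vv\|^2+\nu_{t-1}\log\frac{w_{t-1}}{w_t}.
\]
Expand the square. For either sign of $\theta$, the coefficient of $\|\mZ_t\vv\|^2$ is
\[
\frac\theta{w_t}-\frac\theta{w_{t-1}}=-\frac{\theta^2m_t(\vv)}{w_tw_{t-1}}\le0 .
\]
For the other terms use Lemma~\ref{lem:forward} and the identity $\theta m_t(\vv)/w_t=1-w_{t-1}/w_t$. Since $|\theta|\eta=o(\tau)$, we obtain, uniformly over $\vv\in\Psi_s$,
\begin{equation}\label{eq:loss}
G_t(\vv)-F_{t-1}(\vv)\le-\nu_{t-1}\,\psi\Big(\frac{w_{t-1}}{w_t}\Big)+\oP(\tau).
\end{equation}

Now take $\vv=\hat\vv$. Then $w_0=1-\theta$ and $w_{r+1}=1$, so the $r+1$ ratios in \eqref{eq:loss} have product $1-\theta$. Add \eqref{eq:gain} and the inequalities \eqref{eq:loss}, and use \eqref{eq:ends} and the last assertion of Lemma~\ref{lem:param}. This gives
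\[
\theta\|\mphi\hat\vv\|^2\le-\log(1-\theta)+\tau-\sum_{t=0}^r\nu_t\psi(x_t)+\oP(\tau).
\]
By \eqref{eq:dual} this is \eqref{eq:goal}, and the theorem is proved. \qed

\section{Proof of Theorem~\ref{thm:algorithm}}\label{sec:algorithm}
We design the algorithm so that the inequalities of the last section are nearly tight. Keep the parameters of Lemma~\ref{lem:param}, let $\pm$ denote the sign of $\theta$, and now set
\[
w_t=x_tx_{t+1}\cdots x_r,\qquad w_{r+1}=1 .
\]
Fix a large integer $K$. Each round will be followed by $K$ \emph{steps}, which need no further products. To step $j\in\{1,\ldots,K\}$ of round $t$ we attach the numbers
\[
w=w_tx_t^{-(j-1)/K},\qquad w'=w_tx_t^{-j/K},\qquad m=\frac{w'-w}\theta\ge0 .
\]
Let $m_0=(w_1-w_0)/\theta$. Then $m_0$ and the $rK$ masses $m$ sum to $1$. Split $\{2,\ldots,N\}$ into $rK$ groups of nearly equal size, one for each step. Each step also has a sparsity $s'$, chosen below. Constants in $O(\cdot)$ will not depend on $K$.

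\subsection{The Algorithm}
Start with $\vv=\sqrt{m_0}\,\vect e_1$. In round $t$, ask for $\mphi\vv$. Then use the adjoint queries to enlarge their span to a space of dimension $k_1+\cdots+k_t$ that contains $\mphi\vv$. Do this by a fixed rule, for instance by adding $\mphi\vv$ and then standard basis vectors. If $\bm\Pi$ is the projection onto this space, the matrix $\bm\Pi\mphi$ is now known. Perform the $K$ steps of the round as follows.
\begin{enumerate}
\item Let $\vu=\bm\Pi\mphi\vv/\|\bm\Pi\mphi\vv\|$. If the denominator vanishes, choose a unit vector $\vu$ in the range of $\bm\Pi$ by a fixed rule.
\item For the group $B$ of this step, compute $\vh=\mphi_B^\T\vu$. Form $\vh^\sharp$ by keeping its $s'$ entries of largest magnitude and setting the others to zero.
\item Add $\pm\sqrt m\,\vh^\sharp/\|\vh^\sharp\|$ to the coordinates of $\vv$ in $B$.
\end{enumerate}
The increments have disjoint supports, so the final vector $\hat\vv$ has unit norm.

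Before a step, $\vv$, $\bm\Pi$ and $\vu$ depend only on the first column and the earlier groups. They are therefore independent of $\mphi_B$. Consequently $\sqrt n\,\vh$ is standard Gaussian, and
\begin{equation}\label{eq:increment}
\mphi_B\frac{\vh^\sharp}{\|\vh^\sharp\|}=\|\vh^\sharp\|\,\vu+\frac1{\sqrt n}(\vect I-\vu\vu^\T)\vg,
\end{equation}
where $\vg$ is standard Gaussian and independent of $\vh$ and the earlier columns.

Put $a=\|\bm\Pi\mphi\vv\|$, $b=\|\bm\Pi^\perp\mphi\vv\|$ and $\gamma=\|\vh^\sharp\|$. By \eqref{eq:increment} and \eqref{eq:poincare}, a step in round $t$ replaces $(a,b)$, up to an error $\OP(n^{-1/2})$, by
\begin{equation}\label{eq:recursion}
a'=\sqrt{(a\pm\sqrt m\,\gamma)^2+(1-\nu_t)m},\qquad b'=\sqrt{b^2+\nu_tm}.
\end{equation}
Passing to the next round \emph{merges} the pair into $(\sqrt{a^2+b^2},0)$. The first round starts from $(\sqrt{m_0},0)$, up to an error of the same order.

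\subsection{The Ideal Recursion}
Run \eqref{eq:recursion} without errors, with a merge after each round, and with the choice
\[
\gamma=|\theta|\sqrt m\,\frac aw .
\]
Then $a\pm\sqrt m\,\gamma=aw'/w$. Let $A$ be the value of $a^2$ after the last merge, and let $\Gamma$ be the sum of $\gamma^2$ over all steps. We claim that
\begin{equation}\label{eq:ideal}
A=\lambda+O(\sqrt\tau/K),\qquad\Gamma=\tau+O(\tau/K).
\end{equation}

First follow $\theta a^2/w^2$, where $w$ is updated to $w'$ in each step. A step in round $t$ changes this quantity by
\[
(1-\nu_t)\frac{w'-w}{w'^2}=(1-\nu_t)\,x_t^{1/K}\Big(\frac1w-\frac1{w'}\Big).
\]
At the end of the round $\theta b^2=\nu_t(w_{t+1}-w_t)$, so the merge adds $\nu_tx_t(1/w_t-1/w_{t+1})$. The initial value $\theta m_0/w_1^2$ is this last expression with $t=0$. Therefore
\[
\theta A=\sum_{t=0}^r\Big[(1-\nu_t)x_t^{1/K}+\nu_tx_t\Big]\Big(\frac1{w_t}-\frac1{w_{t+1}}\Big).
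\]
By \eqref{eq:lagrange}, each square bracket equals $x_0+O(\sqrt\tau/K)$. The differences have a common sign and sum to $\theta/(1-\theta)$. Since $x_0/(1-\theta)=\lambda$, the first claim follows.

Next follow $\theta a^2/w$. It starts at $1-x_0$. A step in round $t$ adds $\gamma^2+(1-\nu_t)(1-x_t^{1/K})$, and the merge adds $\nu_t(1-x_t)$. Using $K(1-x_t^{1/K})=-\log x_t+O(\tau/K)$, we find
\begin{align*}
\Gamma&=\theta A-\sum_{t=0}^r\Big[(1-\nu_t)K(1-x_t^{1/K})+\nu_t(1-x_t)\Big]\\
&=\theta\lambda+\sum_{t=0}^r\big[\log x_t+\nu_t\psi(x_t)\big]+O(\tau/K).
\end{align*}
The second claim now follows from \eqref{eq:dual}.

\subsection{Choice of the Sparsities}
Give the step with ideal value $\gamma$ the sparsity
\[
s'=1+\big\lfloor(s-1-rK)\,\gamma^2/\Gamma\big\rfloor .
\]
Then $\hat\vv\in\Psi_s$. By Proposition~\ref{prop:order}(ii), $\|\vh^\sharp\|^2=\gamma^2\tau/\Gamma+\oP(\tau)$. Hence
\[
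\|\vh^\sharp\|=\gamma\big(1+O(1/K)\big)+\oP(\sqrt\tau).
\]
The map \eqref{eq:recursion} is $1$-Lipschitz in $(a,b)$ and $\sqrt m$-Lipschitz in $\gamma$, and merging is $1$-Lipschitz. Also $\sum\sqrt m\,\gamma\le\sqrt\Gamma$ and $n^{-1/2}=o(\sqrt\tau)$. The true and ideal final values of $a$ therefore differ by $O(\sqrt\tau/K)+\oP(\sqrt\tau)$. With \eqref{eq:ideal}, this gives
\[
\|\mphi\hat\vv\|^2=\lambda+O(\sqrt\tau/K)+\oP(\sqrt\tau)
\]
for every large fixed $K$. Letting $K$ tend to infinity slowly enough completes the proof. \qed

\begin{rem}\label{rem:simple}
For small batches the algorithm simplifies. Let $\lambda$ solve \eqref{eq:small}, and compute the parameters with all $\nu_t=1$ and $K=1$. Then every $x_t$ equals $x=\lambda^{-1/r}$, and \eqref{eq:ideal} holds without error terms. Step $t$ has mass $m_t=m_0x^{-t}$ and $\gamma^2=(1-x)(x^{-t}-1)$. The iteration is
\begin{equation}\label{eq:simple}
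\vv_0=\sqrt{m_0}\,\vect e_1,\qquad
\vh_t=\frac{\mphi_{B_t}^\T\mphi\vv_{t-1}}{\|\mphi\vv_{t-1}\|},\qquad
\vv_t=\vv_{t-1}\pm\sqrt{m_t}\,\frac{\vh_t^\sharp}{\|\vh_t^\sharp\|}.
\end{equation}
It uses just $r$ products with $\mphi^\T\mphi$, and the same proof gives $\|\mphi\vv_r\|^2=\lambda+\oP(\sqrt\tau)$.
\end{rem}

\section{Proof of Proposition~\ref{prop:wide}}\label{sec:wide}
We carry out $M$ steps of \eqref{eq:simple} in $O(\log M)$ rounds. The point is that an old adjoint product still identifies the promising columns, as long as the direction of $\mphi\vv$ has not changed too much.

Take the parameters of Remark~\ref{rem:simple} for $M$ steps and for $\tau_*$. By the proof of Corollary~\ref{cor:rounds}, the target value $\lambda$ is within $C_1/M$ of $\lambda_*$, where $C_1$ depends only on $\tau_*$. Put $S_t=1+x+\cdots+x^t$. Each term lies between $1$ and $1/\lambda$, so after enlarging $C_1$ we also have $S_M\le C_1M$. Write $\vy_t=\mphi\vv_t$ and $\vu_t=\vy_t/\|\vy_t\|$, and fix $\rho'\in(1-\beta,\rho)$.

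The first round computes $\vy_0$ and $\mphi^\T\vu_0$. Suppose that a round ends with the product $\mphi^\T\vu_i$. In the next forward batch, read every column $\bm\phi_j$ in the unused groups for which
\begin{equation}\label{eq:screen}
n\langle\bm\phi_j,\vu_i\rangle^2\ge2\rho'L .
\end{equation}
Then perform step $t+1$ for $t=i,i+1,\ldots$, as long as $t<M$ and $S_t\le S_i/\rho$. In these steps, select the largest entries among the columns just read. The current $\vy_t$ is always known, and the round ends with its normalized adjoint product.

We first analyze this procedure with no cap on the width. Then $\vv_t$ still depends only on the first column and the groups $B_1,\ldots,B_t$. The expected number of columns satisfying \eqref{eq:screen} is at most $2N{\rm e}^{-\rho'L}=2s(N/s)^{1-\rho'}$, which is $o(s(N/s)^\beta)$. So the cap affects the procedure with probability $o(1)$.

We show by induction on $t$ that
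\begin{equation}\label{eq:path}
x^t\vy_t=\sqrt{m_0/n}\,\sum_{j=0}^tx^{j/2}\vg_j+\oP(1),
\end{equation}
where the $\vg_j$ are independent standard Gaussian vectors and the error is measured in norm. This is clear for $t=0$. If it holds up to $t$, then $\|\vy_t\|$ converges to its ideal value, and the index $i$ used in step $t+1$ satisfies
\[
c^2:=\langle\vu_i,\vu_t\rangle^2=S_i/S_t+\oP(1)\ge\rho-\oP(1).
\]
Condition on the earlier groups and let $\vh=\mphi_{B_{t+1}}^\T\vu_t$. For $j\in B_{t+1}$,
\[
\sqrt n\,\langle\bm\phi_j,\vu_i\rangle=c\sqrt n\,h_j+\sqrt{1-c^2}\,\xi_j,
\]
where the $\xi_j$ are standard normal and independent of $\vh$. By Proposition~\ref{prop:order}(ii), each of the $s'$ largest entries has $nh_j^2\ge(2-\oP(1))L$. Such an index fails \eqref{eq:screen} only if $|\xi_j|\ge(\sqrt\rho-\sqrt{\rho'}-\oP(1))\sqrt{2L}$. Thus only $\oP(s)$ of them fail.

By Proposition~\ref{prop:order}(ii) again, the missed entries and their replacements have squared norm $\oP(1)$. The unrestricted $\|\vh^\sharp\|$ tends to the ideal value $\gamma>0$. So the restricted and unrestricted increments differ by a $2s$-sparse vector of norm $\oP(1)$, and by \eqref{eq:crude} their images differ by $\oP(1)$. Applying \eqref{eq:increment} to the unrestricted increment gives
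\[
\vy_{t+1}=\vy_t/x+\sqrt{m_{t+1}/n}\,\vg_{t+1}+\oP(1),
\]
which is \eqref{eq:path} for $t+1$. In particular $\|\vy_M\|^2=\lambda+\oP(1)$.

Every round after the first either finishes the iteration or multiplies $S_i$ by more than $1/\rho$. Hence $r$ rounds suffice for $M=\lfloor\rho^{1-r}/C_1\rfloor$, and then $C_1/M\le C\rho^r$. The finitely many $r$ with $M=0$ are covered by enlarging $C$. \qed

\section{Sums of Top Order Statistics}\label{sec:order}
We prove Proposition~\ref{prop:order}. For every $a>0$ and every $s'$,
\begin{equation}\label{eq:truncate}
\|\vg\|_{(s')}^2\le s'a+\sum_i(g_i^2-a)_+ .
\end{equation}
A standard normal $\xi$ satisfies $\probE(\xi^2-a)_+\le\int_a^\infty2{\rm e}^{-u/2}\,{\rm d}u=4{\rm e}^{-a/2}$.

For (i), scale so that $\sigma=1$. If $g_i$ has variance $\sigma_i^2\le1$, then $\probE(g_i^2-a)_+\le\sigma_i^2\,\probE(\xi^2-a)_+$. Hence $\probE\|\vg\|_{(s)}^2\le sa+4\ell{\rm e}^{-a/2}$. Take $a=2\log({\rm e}+\ell/s)$.

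For (ii), take $a=2L$ in \eqref{eq:truncate}. The last sum does not depend on $s'$ and has mean at most $4N'{\rm e}^{-L}=O(s)$. This gives the upper bound. For fixed $\varepsilon\in(0,1)$, the number of indices with $g_i^2\ge2(1-\varepsilon)L$ is binomial. Its mean is eventually at least $N'{\rm e}^{-(1-\varepsilon/2)L}\asymp s\,{\rm e}^{\varepsilon L/2}$. By Chebyshev's inequality it exceeds $s$ with probability tending to one. This proves the claim on the $s$-th largest entry, and with it the lower bound for all $s'\le s$. \qed

\section{Discussions}\label{sec:discussion}
Table~\ref{tab:values} shows the size of the effect for $\tau=0.2$. Its entries are evaluations of the limiting formulas.

\begin{table}[h]
\centering
\caption{Limiting extreme values of $\|\mphi\hat\vv\|^2$ for small batches and $\tau=0.2$.}
\label{tab:values}
\renewcommand\arraystretch{1.2}
\begin{tabular}{lccccc}
\hline
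 & Witness of \cite{LXG} & $r=1$ & $r=2$ & $r=4$ & $1\pm\delta_s^\pm$\\
\hline
Largest & 1.547 & 1.558 & 1.637 & 1.694 & 1.772\\
Smallest & 0.653 & 0.642 & 0.585 & 0.545 & 0.493\\
\hline
\end{tabular}
\end{table}

The rate $1/r$ is caused by sparsity. Without that constraint and with $N\asymp n$, the bidiagonal model of a Gaussian matrix \cite{DE} shows that $r$ Lanczos steps reach the largest eigenvalue of $\mphi^\T\mphi$ up to $O(r^{-2})$ in the limit. By Corollary~\ref{cor:rounds}, no use of momentum or Krylov spaces gives such an acceleration for sparse eigenvalues in our regime.

Theorem~\ref{thm:converse} limits information and says nothing about running time. Indeed, Theorem~\ref{thm:algorithm} with $k_1=n$ finds an asymptotically extremal vector efficiently. The Gaussian assumption also matters for the model. If the entries are random signs, one exact product with $(1,3,9,\ldots)^\T$ reveals the whole matrix, so a sub-Gaussian version would need noisy answers or a smoothness assumption.

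We have not determined the exact value for widths $s(N/s)^\beta$, where Proposition~\ref{prop:wide} gives only one direction. The proportional regime $s\asymp N$ is also outside our results.

\section{Conclusion}\label{sec:conclusion}
We found the best lower bounds for Gaussian RIP constants that can be witnessed after a prescribed schedule of matrix-vector products. They are the roots of $J(\lambda)=\tau$, where the term $\psi(\lambda)$ in $J$ describes the true constants and the remaining term is the cost of limited adaptivity. The construction of \cite{LXG}, suitably weighted, is the optimal first round, and its repetition is optimal for every fixed number of rounds.

\section{Appendix: Proof of Lemma~\ref{lem:param}}\label{app:param}
If $\nu_r=0$, take $x_r=1/\lambda$ and all other $x_t=1$. Otherwise all $\nu_t$ are positive. The objective in \eqref{eq:J} is then coercive in the variables $\log x_t$, so it has a minimizer. The derivative of $\psi(x)$ with respect to $\log x$ is $x-1$. By the Lagrange condition, $\nu_t(x_t-1)$ has a common value, which we call $x_0-1$. This is \eqref{eq:lagrange}. The numbers $x_1,\ldots,x_r$ lie on the same side of $1$ and have product $1/\lambda$, so they lie between $1$ and $1/\lambda$. So does $x_0$, which is a convex combination of $1$ and $x_1$.

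In both cases $1-\theta$ lies between $\lambda^{-1}$ and $\lambda^{-2}$. Moreover
\[
\psi(\lambda)\le\tau\le\psi(\lambda)+\psi(1/\lambda)=(\lambda-1)^2/\lambda .
\]
Together with $\tau\le\tau_0$, these facts give the sign of $\theta$ and the stated orders of magnitude. Identity \eqref{eq:dual} follows from $J(\lambda)=\tau$ and
\[
\theta\lambda+\log(1-\theta)+\psi(x_0)=(\lambda-x_0)+\log\frac{x_0}\lambda+\psi(x_0)=\psi(\lambda).
\]
Finally, convexity in $\log x$ and \eqref{eq:lagrange} give, for every $x_t'>0$,
\[
\nu_t\psi(x_t')\ge\nu_t\psi(x_t)+(x_0-1)\log(x_t'/x_t).
\]
Summing over $t=0,\ldots,r$ proves the last assertion. \qed

\section{Appendix: Tools from Probability Theory}\label{app:tool}
\begin{lem}[Gaussian conditioning]\label{lem:condition}
At a moment between batches, let $\mP$ project onto the span of the forward queries, and let $\mE$ project onto the orthogonal complement of the span of the adjoint queries. Then $\mphi-\mE\mphi\mP^\perp$ is determined by the history, which includes the internal randomness. Given the history, $\mE\mphi\mP^\perp$ has the law of $\mE\mphi'\mP^\perp$, where $\mphi'$ is an independent copy of $\mphi$.
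\end{lem}
\begin{proof}
The first claim follows from $\mphi-\mE\mphi\mP^\perp=\mE^\perp\mphi+\mE\mphi\mP$. For the second, use induction on the batches. The next batch is determined by the history. If it enlarges $\mP$ to $\mP'$, the new information is exactly $\mE\mphi(\mP'-\mP)$. If it reduces $\mE$ to $\mE'$, the new information is exactly $(\mE-\mE')\mphi\mP^\perp$. In suitable orthonormal bases, either one is a block of the conditionally i.i.d.\ Gaussian matrix $\mE\mphi\mP^\perp$. It is therefore independent of the remaining block.
\end{proof}

For a bounded symmetric set $\mathcal K$, let $\omega(\mathcal K)=\probE\sup_{\vx\in\mathcal K}\langle\vg,\vx\rangle$ with $\vg$ standard Gaussian, and let $\operatorname{rad}(\mathcal K)=\sup_{\vx\in\mathcal K}\|\vx\|$. Let $\vect A$ be a $d\times N$ matrix with i.i.d.\ standard normal entries, and let $\mathcal K\subset\mathbb R^N$ and $\mathcal K'\subset\mathbb R^d$ be bounded and symmetric. The matrix deviation inequality and Chevet's inequality \cite[Theorems 9.1.1 and 8.7.1]{Vershynin} state that, for an absolute constant $C$,
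\begin{gather}
\probE\sup_{\vx\in\mathcal K}\big|\|\vect A\vx\|-\sqrt d\,\|\vx\|\big|\le C\,\omega(\mathcal K),\label{eq:deviation}\\
\probE\sup_{\vx\in\mathcal K,\,\vy\in\mathcal K'}|\langle\vy,\vect A\vx\rangle|\le C\big(\omega(\mathcal K)\operatorname{rad}(\mathcal K')+\omega(\mathcal K')\operatorname{rad}(\mathcal K)\big).\label{eq:chevet}
\end{gather}
Taking $\mathcal K=\Psi_{2s}$ in \eqref{eq:deviation} and using Proposition~\ref{prop:order}(i), we recover under \eqref{eq:regime} the classical bound
\begin{equation}\label{eq:crude}
\sup_{\vv\in\Psi_{2s}}\big|\|\mphi\vv\|^2-1\big|=\OP(\sqrt\tau).
\end{equation}
Finally, if $f\ge0$ is $c$-Lipschitz, the Gaussian Poincar\'e inequality $\operatorname{Var}f(\vg)\le c^2$ implies
\begin{equation}\label{eq:poincare}
\probE\Big(f(\vg)-\sqrt{\probE f(\vg)^2}\Big)^2\le2c^2 .
\end{equation}

\begin{thebibliography}{99}
\bibitem{Candes} E. J. Cand\`es, ``The restricted isometry property and its implications for compressed sensing,'' \emph{C. R. Math.}, vol. 346, 2008.
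\bibitem{LXG} G. Li, X. Xu, and Y. Gu, ``Lower bound for RIP constants and concentration of sum of top order statistics,'' arXiv:1907.06054, 2019.
\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol. 28, 2008.
\bibitem{BCT} J. D. Blanchard, C. Cartis, and J. Tanner, ``Compressed sensing: How sharp is the restricted isometry property?'' \emph{SIAM Rev.}, vol. 53, 2011.
\bibitem{BT} B. Bah and J. Tanner, ``Bounds of restricted isometry constants in extreme asymptotics: Formulae for Gaussian matrices,'' arXiv:1207.4883, 2012.
\bibitem{CJL} T. T. Cai, T. Jiang, and X. Li, ``Asymptotic analysis for extreme eigenvalues of principal minors of random matrices,'' \emph{Ann. Appl. Probab.}, vol. 31, 2021.
\bibitem{DJPY} Z. Dong, T. Jiang, T. Pham, and J. Yao, ``Extreme principal minors of Wishart and deformed GOE matrices,'' arXiv:2608.13154, 2026.
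\bibitem{DPF} C. Dossal, G. Peyr\'e, and J. Fadili, ``A numerical exploration of compressed sampling recovery,'' \emph{Linear Algebra Appl.}, vol. 432, 2010.
\bibitem{VST} R. Venkataramanan, T. Sarkar, and S. Tatikonda, ``Lossy compression via sparse linear regression: Computationally efficient encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{GL} D. Gamarnik and Q. Li, ``Finding a large submatrix of a Gaussian random matrix,'' \emph{Ann. Statist.}, vol. 46, 2018.
\bibitem{Subag} E. Subag, ``Following the ground states of full-RSB spherical spin glasses,'' \emph{Comm. Pure Appl. Math.}, vol. 74, 2021.
\bibitem{Montanari} A. Montanari, ``Optimization of the Sherrington--Kirkpatrick Hamiltonian,'' in \emph{Proc. FOCS}, 2019.
\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{Proc. STOC}, 2018.
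\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{Proc. COLT}, 2020.
\bibitem{KW} P. Kacham and D. P. Woodruff, ``Lower bounds on adaptive sensing for matrix recovery,'' arXiv:2311.17281, 2023.
\bibitem{FGNRT} U. Feige, D. Gamarnik, J. Neeman, M. Z. R\'acz, and P. Tetali, ``Finding cliques using few probes,'' \emph{Random Structures Algorithms}, vol. 56, 2020.
\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' in \emph{Proc. COLT}, 2020.
\bibitem{Bolthausen} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Comm. Math. Phys.}, vol. 325, 2014.
\bibitem{BM} M. Bayati and A. Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
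\bibitem{LS} R. Lata{\l}a and M. Strzelecka, ``Two-sided estimates for order statistics of log-concave random vectors,'' arXiv:1901.01587, 2019.
\bibitem{DE} I. Dumitriu and A. Edelman, ``Matrix models for beta ensembles,'' \emph{J. Math. Phys.}, vol. 43, 2002.
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}, 1st ed. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
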